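# A Sequential Order Statistics Property for Conditioned Renewal Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson process conditioned on $n$ arrivals in $[0,T]$ becomes one conditioned on $n+1$ arrivals when a single point is added. The same holds if all arrivals are required to fall in a prescribed set. We ask which other renewal processes can be built one arrival at a time in this way. For gamma inter-arrival times, we prove that the construction exists for every prescribed set if and only if the shape parameter lies in $[1,3]$. Sufficiency extends to two classes of log-concave densities. With no prescribed set, the construction still fails for shapes of at least $9$. For shapes in $[1,3]$, it follows that the workload of a single server queue can be made pathwise increasing in the number of arrivals, and that a gamma renewal process is a dependent thinning of any faster one of the same shape.

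*Keywords:* renewal process; order statistics; monotone coupling; negative type; transitory queues; workload

## 1. Introduction

This paper studies how the laws of a renewal process conditioned on $n$ arrivals in a fixed horizon fit together as $n$ varies. For a Poisson process, the order statistics (OS) property settles the matter. There is one sequence $X_1,X_2,\dots$ whose first $n$ terms, once sorted, are the conditioned arrival epochs for every $n$. Its terms are i.i.d., and no other renewal process has the OS property [4, 12]. In their study of conditioned renewal processes, Honnappa, Jain and Ward [9] accordingly work on a product space, with an independent copy of the process for each $n$.

We ask whether the single sequence survives when its terms are allowed to be dependent. In queueing language, is a day with $n+1$ customers a day with $n$ customers plus one more? If this holds for every set of times to which the arrivals are confined, we say that the process has the *sequential order statistics* (SOS) property. Regular spacing works against it, because $n$ evenly spaced points are not contained in $n+1$ evenly spaced points.

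Our main result, Theorem 4.1, finds exactly how much regularity is allowed within the gamma family:

> *A gamma renewal process with shape $\alpha$ has the SOS property if and only if $1\le\alpha\le3$.*

Thus Erlang-3 arrivals have the property and Erlang-4 arrivals do not. The upper endpoint comes from Schoenberg's theorem that $|x|^\beta$, $\beta>0$, is of negative type precisely when $\beta\le2$ [14]. The theorem also gives a sufficient condition for general log-concave densities, and a necessary condition for positive continuous densities with power behavior at the origin.

If the arrivals may fall anywhere in $[0,T]$, the sequence exists for $1\le\alpha\le3$ and does not exist for $\alpha\ge9$. We do not decide this unconfined case for the remaining shapes. Our proofs establish existence and do not give an explicit rule for placing the next point.

The main step is Proposition 4.1. It shows, in a discrete version of the model, that a given site is more likely to be occupied when there is one more arrival. We express the difference as a Schur coefficient of a polynomial in two variables. Total positivity controls one part of this polynomial. For shapes above $2$, a Cauchy–Schwarz inequality controls the other. Section 5 applies the coupling to a single server queue and to unconditioned renewal processes.

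**Existing Literature.** Feder and Mihail [3] introduced the induction by which we pass from one site to all increasing events. Borcea, Brändén and Liggett [2, Section 4.3] proved that a strongly Rayleigh measure conditioned on its size is stochastically increasing in that size. This is the closest earlier result that we know. It covers our discrete model for $\alpha=1$, a product measure, and for $\alpha=2$, where the weights are principal minors of a Green's function. For every other shape the model is in general not strongly Rayleigh, and for $\alpha>2$ it can have positively correlated sites (Remark 4.1).

Growth by one element at a time has been studied for conditioned trees by Luczak and Winkler [13], Janson [10] and Fleurat [6]. For Gibbs partitions it has been studied by Berestycki and Pitman [1] and by Goldschmidt, Martin and Spanò [7]. Corollary 4.2 answers further cases of a question in [7].

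Whitt [16] orders counting processes by comparing failure rates. That comparison is unavailable for gamma shapes above $1$, whose failure rate drops to zero after each arrival. Yannaros [17] showed that these gamma laws cannot be obtained by independent thinning.

## 2. Notation

The inter-arrival times have a density $f$ that is positive and continuous on $(0,\infty)$, and survival function $\bar F$. We write $A(t)$ for the number of arrivals in $(0,t]$ and $A(B)$ for the number in a set $B$. A *window* is a Borel set $B\subset(0,T)$ of positive Lebesgue measure, and
$$\mathcal A_n(B):=\{A(T)=A(B)=n\}.$$
The gamma density with shape $\alpha$ and rate $\theta$ is proportional to $x^{\alpha-1}e^{-\theta x}$.

For laws of random sets, $\pi\preceq\pi'$ means that there is a coupling $(S,S')$ with $S\subset S'$ a.s. On a finite ground set, this holds if and only if $\pi(\phi)\le\pi'(\phi)$ for every increasing function $\phi$ [15].

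## 3. The Sequential OS Property

Given $\mathcal A_n(B)$, the epochs of a Poisson process are $n$ independent uniform points of $B$. The next definition keeps the sequence and drops the independence.

**Definition 3.1 (SOS Property).** A renewal process has the SOS property if, for every $T$ and every window $B$, there is a random sequence $(X_i)_{i\ge1}$ such that for every $n$ the set $\{X_1,\dots,X_n\}$ has the law of the set of epochs in $(0,T]$ given $\mathcal A_n(B)$.

Call this conditional law $\pi_n$. The sequence exists if and only if $\pi_n\preceq\pi_{n+1}$ for all $n$. Indeed, the successive couplings can be joined into a Markov chain of sets, and $X_n$ is the point added at step $n$.

Write $f(x)=e^{-\theta x}w(x)$ and put $t_0=0$. On $t_1<\dots<t_n$, the density of $\pi_n$ is proportional to
$$\bar F(T-t_n)\prod_{i=1}^n f(t_i-t_{i-1})\mathbf 1_B(t_i).\tag{3.1}$$
This equals
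$$h(t_n)\prod_{i=1}^n w(t_i-t_{i-1})\mathbf 1_B(t_i),\qquad h(t):=\int_{[T,\infty)}w(s-t)\,\tau(ds),\tag{3.2}$$
with $\tau(ds)=e^{-\theta s}ds$. We will also use (3.2) to define $\pi_n$ for any other nonzero measure $\tau$ such that $h$ is bounded on $(0,T)$. The choice $\tau=\delta_T$ places arrival $n+1$ exactly at $T$.

## 4. Conditioned Renewal Model

**Definition 4.1 (Admissible).** A function $w:(0,\infty)\to(0,\infty)$ is admissible if it is log-concave and satisfies at least one of the following conditions.

**(A)** The function $\kappa(a,b):=w(a+b)/(w(a)w(b))$ is submodular:
$$\kappa(a,b)+\kappa(a',b')\le\kappa(a,b')+\kappa(a',b)\qquad(a<a',\ b<b').$$

**(B)** The function $w$ is superadditive, $w(a+b)\ge w(a)+w(b)$, and of negative type. The latter means that, with $w(0):=0$,
$$\sum_{s,t}\rho(s)\rho(t)\,w(|s-t|)\le0$$
for every finitely supported $\rho:\mathbb R\to\mathbb R$ with $\sum_s\rho(s)=0$.

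The function $x^\beta$ is admissible for $0\le\beta\le2$. For $\beta\le1$ we have $\kappa=(1/a+1/b)^\beta$, and (A) follows from the concavity of $u\mapsto u^\beta$. For $1\le\beta\le2$, the function is superadditive, and it is of negative type by [14].

There are other examples. The function $1-e^{-cx}$ has $\kappa=1/w(a)+1/w(b)-1$, so (A) covers sums of two independent exponential variables. Condition (B) covers
$$w(x)=\int_0^x(x-s)c(s)\,ds$$
for any positive, continuous, non-increasing and convex $c$ on $[0,\infty)$. Here $w$ is convex with $w(0)=0$, and it is log-concave because $w'$ is concave. It is of negative type because $c(|\cdot|)$ is positive definite, by Pólya's criterion.

### 4.1. A Finite Sample Space

Fix a finite set of *sites* $\Lambda\subset(0,T)$, weights $v:\Lambda\to(0,\infty)$, and a finitely supported $\tau$. Give the subset $S=\{t_1<\dots<t_n\}$ of $\Lambda$ the weight
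$$h(t_n)\prod_{i=1}^n v(t_i)\,w(t_i-t_{i-1}).\tag{4.1}$$
Let $\pi_n^\Lambda$ be the resulting probability measure on subsets of size $n$.

Fix a site $x$, and describe each point to its left by its distance $a>0$ from $x$. Let $v(a)$ be the weight of the site at that distance, or $0$ if there is none. Let $m_0$ be the unit mass at distance $x$, which represents the time origin. Define
$$L_k(t):=\sum_{a>t}m_k(a)\,w(a-t),\qquad m_{k+1}(a):=v(a)L_k(a),\qquad \ell_k:=L_k(0),\tag{4.2}$$
with $L_{-1}=0$ and $\ell_{-1}=0$. Thus $m_k(a)$ is the total weight of the configurations of $k$ sites to the left of $x$ whose last point is at distance $a$.

Define $\tilde m_k,\tilde L_k,\tilde\ell_k$ in the same way to the right of $x$, starting from $\tilde m_0(b):=\tau(\{x+b\})$. On each side, the initial mass lies strictly farther from $x$ than all the sites. We use nothing else about it, so every statement about the left side also holds for the right side.

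### 4.2. Nesting of Conditioned Renewal Processes

We first state the ingredients of the main theorem.

**Lemma 4.1.** *Let $w$ be log-concave and let $0\le j\le k$. Then*

*(i) $m_k(a)m_j(a')\ge m_j(a)m_k(a')$ for $a<a'$, and*

*(ii) $L_k(t)L_j(t')\ge L_j(t)L_k(t')$ for $0\le t<t'$.*

**Proposition 4.1 (One-Site Inequality).** *If $w$ is admissible, then for all $x\in\Lambda$ and $0\le n<|\Lambda|$,*
$$\pi_n^\Lambda(x\in S)\le\pi_{n+1}^\Lambda(x\in S).$$

**Proposition 4.2.** *If $w$ is admissible, then*

*(i) $\pi_n^\Lambda\preceq\pi_{n+1}^\Lambda$ for $0\le n<|\Lambda|$, and*

*(ii) the laws defined by (3.2) satisfy $\pi_n\preceq\pi_{n+1}$ for all $n\ge1$.*

The next two propositions concern the laws (3.1) and give the negative results.

**Proposition 4.3.** *Suppose that $f(x)\sim cx^{\alpha-1}$ as $x\downarrow0$, where $c,\alpha>0$ and $\alpha\notin[1,3]$. For every $T$ there is a window, consisting of finitely many intervals, for which $\pi_1\not\preceq\pi_2$.*

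**Proposition 4.4.** *Let $f$ be a gamma density with shape $\alpha\ge9$, and let $B=(0,T)$. Let $r_n(t)$ be the intensity of arrivals at time $t$ under $\pi_n$. For infinitely many $n$ there is a $t\in(0,T)$ with $r_{n+1}(t)<r_n(t)$.*

**Theorem 4.1.**

*(i) If $f(x)=e^{-\theta x}w(x)$ with $w$ admissible, then the renewal process has the SOS property.*

*(ii) If the process has the SOS property and $f(x)\sim cx^{\alpha-1}$ as $x\downarrow0$, with $c,\alpha>0$, then $1\le\alpha\le3$.*

*(iii) A gamma renewal process has the SOS property if and only if its shape lies in $[1,3]$.*

*(iv) For gamma shapes $\alpha\ge9$ and any $T$, the sequence in Definition 3.1 fails to exist even for $B=(0,T)$.*

*Proof.* Part (i) follows from Proposition 4.2(ii), and part (ii) from Proposition 4.3. Together they give (iii), since $x^{\alpha-1}$ is admissible for $1\le\alpha\le3$. Finally, $\pi_n\preceq\pi_{n+1}$ implies $r_n\le r_{n+1}$, these functions being continuous. Hence Proposition 4.4 gives (iv). ∎

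Taking $\tau=\delta_1$ and $B=(0,1)$ in Proposition 4.2(ii) gives a statement about random spacings.

**Corollary 4.1.** *For $1\le\alpha\le3$ there is a random sequence in $(0,1)$ such that, for every $n$, its first $n$ terms cut the interval into pieces whose lengths, read from left to right, are Dirichlet$(\alpha,\dots,\alpha)$.*

It remains to prove the lemma and the four propositions.

*Proof of Lemma 4.1.* We use the composition formula of total positivity [11]. Put $K(t,a)=w(a-t)\mathbf 1_{\{a>t\}}$. For $t<t'$ and $a<a'$,
$$K(t,a)K(t',a')\ge K(t,a')K(t',a).$$
The right side vanishes if $a\le t'$, and otherwise the inequality is log-concavity. Moreover,
$$\begin{aligned}
L_k(t)L_j(t')-L_j(t)L_k(t')=\sum_{a<a'}&\big[m_k(a)m_j(a')-m_j(a)m_k(a')\big]\\
&\times\big[K(t,a)K(t',a')-K(t,a')K(t',a)\big].
\end{aligned}$$
So (i) for $(j,k)$ implies (ii) for $(j,k)$. By (4.2), that in turn implies (i) for $(j+1,k+1)$.

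It remains to check (i) for $j=0$. It is trivial if $k=0$. If $k\ge1$, then $m_0(a)m_k(a')=0$ for $a<a'$, because $m_k$ is supported on the sites and $m_0$ lies beyond them. ∎

*Proof of Proposition 4.1.*

**Step 1: an identity.** For finitely supported functions, write $\langle g,\tilde g\rangle:=\sum_{a,b}g(a)\tilde g(b)w(a+b)$. Put
$$d_n:=\sum_{i+j=n}\ell_i\tilde\ell_j,\qquad e_n:=\sum_{i+j=n}\langle m_i,\tilde m_j\rangle,\qquad d_{-1}:=0.$$
The subsets of size $n$ that contain $x$ have total weight $v(x)d_{n-1}$, where $v(x)$ denotes the weight of the site $x$ itself. Those that omit $x$ have total weight $e_n$. We must therefore prove
$$d_ne_n-d_{n-1}e_{n+1}\ge0.\tag{4.3}$$

For $\lambda=(i,j)$ with $i\ge j\ge0$, let
$$s_\lambda(p,q):=\frac{q^{i+1}p^j-p^{i+1}q^j}{q-p}.$$
These Schur polynomials form a basis of the symmetric polynomials in $p,q$. The coefficient of $s_{(i,j)}$ in $G$ is the coefficient of $q^{i+1}p^j$ in $(q-p)G$. Write $G\ge_s G'$ if all Schur coefficients of $G-G'$ are non-negative.

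We have $s_{(i,j)}=(pq)^js_{(i-j,0)}$ and
$$s_{(i,0)}s_{(i',0)}=\sum_{k=0}^{\min(i,i')}s_{(i+i'-k,\,k)}.$$
Consequently, with $\lambda^+:=(i+1,j+1)$,
$$s_\lambda s_\mu\ge_s0,\qquad pq\,s_\lambda=s_{\lambda^+}.\tag{4.4}$$

Form the generating polynomial $m(q)=\sum_k m_kq^k$, and likewise for the other sequences. Then $d(q)=\ell(q)\tilde\ell(q)$ and $e(q)=\langle m(q),\tilde m(q)\rangle$. The left side of (4.3) is the coefficient of $s_{(n,n)}$ in
$$G:=\frac{q\,d(q)e(p)-p\,d(p)e(q)}{q-p}.$$
We will show that $G\ge_s0$.

Set $P=\ell(q)m(p)$ and $R=\ell(p)m(q)$, and define
$$Y:=\frac{qP-pR}{q-p},\qquad U:=\frac{R-P}{q-p}.$$
Both are symmetric polynomials whose coefficients are functions of $a$. Define $\tilde P,\tilde R,\tilde Y,\tilde U$ similarly. By bilinearity,
$$\langle qP-pR,\,q\tilde P-p\tilde R\rangle-pq\,\langle R-P,\,\tilde R-\tilde P\rangle=(q-p)\big[q\langle P,\tilde P\rangle-p\langle R,\tilde R\rangle\big].$$
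Since $\langle P,\tilde P\rangle=d(q)e(p)$ and $\langle R,\tilde R\rangle=d(p)e(q)$, this gives
$$G=\sum_{\lambda,\mu}\langle Y_\lambda,\tilde Y_\mu\rangle\, s_\lambda s_\mu-pq\sum_{\lambda,\mu}\langle U_\lambda,\tilde U_\mu\rangle\, s_\lambda s_\mu.\tag{4.5}$$
Here the Schur coefficients of $Y$ and $U$ at $\lambda=(i,j)$ are
$$Y_\lambda=\ell_im_j-\ell_{j-1}m_{i+1},\qquad U_\lambda=\ell_jm_{i+1}-\ell_{i+1}m_j.$$

We record two facts:
$$Y_\lambda\ge0,\qquad\sum_aw(a)U_\lambda(a)=0.\tag{4.6}$$
The second holds because $\sum_aw(a)m_k(a)=\ell_k$. The first is clear for $j=0$. For $j\ge1$ it follows from Lemma 4.1(ii), since
$$Y_\lambda(a)=v(a)\big[L_i(0)L_{j-1}(a)-L_{j-1}(0)L_i(a)\big].$$
Thus the first sum in (4.5) is $\ge_s0$, and the task is to control the second.

**Step 2: condition (A).** The partial sums of $wU_\lambda$ are
$$\begin{aligned}
C(t)&:=\sum_{a\le t}w(a)U_\lambda(a)\\
&=\sum_{a\le t<a'}w(a)w(a')\big[m_{i+1}(a)m_j(a')-m_j(a)m_{i+1}(a')\big].
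\end{aligned}$$
They are non-negative by Lemma 4.1(i), and so are the partial sums $\tilde C$ of $w\tilde U_\mu$.

List the distances that occur on the two sides as $a_1<a_2<\cdots$ and $b_1<b_2<\cdots$. Sum by parts in both variables. By (4.6) there are no boundary terms, so
$$\begin{aligned}
\langle U_\lambda,\tilde U_\mu\rangle=\sum_{k,l}C(a_k)\tilde C(b_l)\big[&\kappa(a_k,b_l)+\kappa(a_{k+1},b_{l+1})\\
&-\kappa(a_k,b_{l+1})-\kappa(a_{k+1},b_l)\big]\le0.
\end{aligned}$$
Now (4.4) and (4.5) give $G\ge_s0$.

**Step 3: condition (B).** Define the non-negative numbers
$$M_\lambda:=\sum_aw(a)Y_\lambda(a)=\ell_i\ell_j-\ell_{j-1}\ell_{i+1},\qquad N_\lambda:=\sum_aY_\lambda(a).$$
Superadditivity and (4.6) give
$$\langle Y_\lambda,\tilde Y_\mu\rangle\ge N_\lambda\tilde M_\mu+M_\lambda\tilde N_\mu.\tag{4.7}$$
We will prove the matching upper bound
$$\langle U_\lambda,\tilde U_\mu\rangle\le N_{\lambda^+}\tilde M_\mu+M_\lambda\tilde N_{\mu^+}.\tag{4.8}$$

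First we claim that, for every $a$,
$$U_\lambda(a)\le M_\lambda\,v(a).\tag{4.9}$$
If $\ell_i=0$, then $m_i=m_{i+1}=0$ and $U_\lambda=0$. If $a$ is not a site, then $U_\lambda(a)=-\ell_{i+1}m_j(a)\le0$. In the remaining case, Lemma 4.1(ii) gives $L_{j-1}(a)\ge\ell_{j-1}L_i(a)/\ell_i$, which is also true for $j=0$. Therefore
$$U_\lambda(a)=v(a)\big[\ell_jL_i(a)-\ell_{i+1}L_{j-1}(a)\big]\le v(a)\,\frac{L_i(a)}{\ell_i}\,M_\lambda.$$
A positive superadditive function is increasing, so $L_i(a)\le\ell_i$. This proves (4.9).

Next, the symmetric bilinear form
$$Q(\rho,\rho'):=-\sum_{s,t}\rho(s)\rho'(t)\,w(|s-t|)$$
is positive semidefinite on functions with total sum zero. Apply it to
$$\rho:=\sum_aU_\lambda(a)(\delta_{-a}-\delta_0),\qquad\tilde\rho:=\sum_b\tilde U_\mu(b)(\delta_b-\delta_0).$$
By (4.6), the terms involving $\delta_0$ contribute nothing. Hence
$$Q(\rho,\tilde\rho)=-\langle U_\lambda,\tilde U_\mu\rangle,\qquad Q(\rho,\rho)=2\sum_aU_\lambda(a)\,\omega(a),$$
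where
$$\omega(a):=-\sum_{a'>a}U_\lambda(a')\,w(a'-a)=\ell_{i+1}L_j(a)-\ell_jL_{i+1}(a).$$
Lemma 4.1(ii) shows that $\omega\ge0$, and (4.2) shows that
$$v\,\omega=\ell_{i+1}m_{j+1}-\ell_jm_{i+2}=Y_{\lambda^+}.$$
Therefore (4.9) yields $Q(\rho,\rho)\le2M_\lambda N_{\lambda^+}$. In the same way, $Q(\tilde\rho,\tilde\rho)\le2\tilde M_\mu\tilde N_{\mu^+}$. By the Cauchy–Schwarz inequality,
$$\langle U_\lambda,\tilde U_\mu\rangle\le2\sqrt{M_\lambda N_{\lambda^+}\tilde M_\mu\tilde N_{\mu^+}},$$
and (4.8) follows from the arithmetic–geometric mean inequality.

Finally, (4.4), (4.8) and (4.7) give
$$\begin{aligned}
pq\sum_{\lambda,\mu}\langle U_\lambda,\tilde U_\mu\rangle s_\lambda s_\mu
&\le_s\sum_{\lambda,\mu}\big(N_{\lambda^+}\tilde M_\mu\, s_{\lambda^+}s_\mu+M_\lambda\tilde N_{\mu^+}\,s_\lambda s_{\mu^+}\big)\\
&\le_s\sum_{\lambda,\mu}\big(N_\lambda\tilde M_\mu+M_\lambda\tilde N_\mu\big)s_\lambda s_\mu\\
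&\le_s\sum_{\lambda,\mu}\langle Y_\lambda,\tilde Y_\mu\rangle s_\lambda s_\mu.
\end{aligned}$$
The middle step uses that $\lambda\mapsto\lambda^+$ is injective. By (4.5), $G\ge_s0$. ∎

*Proof of Proposition 4.2.* (i) We follow the induction of Feder and Mihail [3]. For disjoint $I,J\subset\Lambda$, let $\pi_n^{I,J}$ be $\pi_n^\Lambda$ conditioned on $I\subset S$ and $J\cap S=\emptyset$. Call the other sites *free*. We prove
$$\pi:=\pi_n^{I,J}\ \preceq\ \pi':=\pi_{n+1}^{I,J}\qquad\text{whenever }|I|\le n<|\Lambda|-|J|,$$
by induction on the number of free sites.

Multiply $v$ by $z$ on $I$ and by $1/z$ on $J$, and let $z\to\infty$ in Proposition 4.1. This shows that $\pi(x\in S)\le\pi'(x\in S)$ for every free $x$.

If $n=|I|$ or $n+1=|\Lambda|-|J|$, the domination is trivial. Otherwise every free site is occupied with probability strictly between $0$ and $1$ under both laws. Let $\phi$ be increasing. The number of occupied free sites is constant under $\pi$, so
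$$\sum_{x\text{ free}}\operatorname{Cov}_\pi\big(\phi,\mathbf 1_{\{x\in S\}}\big)=0.$$
Hence some free $x$ satisfies $\pi(\phi\mid x\in S)\ge\pi(\phi\mid x\notin S)$. Apply the induction hypothesis to $(I\cup\{x\},J)$ and to $(I,J\cup\{x\})$, and then use $\pi'(x\in S)\ge\pi(x\in S)$. We obtain
$$\pi'(\phi)\ge\pi'(x\in S)\,\pi(\phi\mid x\in S)+\pi'(x\notin S)\,\pi(\phi\mid x\notin S)\ge\pi(\phi).$$

(ii) For $n\ge1$, the law $\pi_n^\Lambda$ depends on $\tau$ only through the vector $(h(t))_{t\in\Lambda}$. This vector lies in the closed convex cone generated by the vectors $(w(s-t))_{t\in\Lambda}$, $s\ge T$. By taking limits, part (i) extends to every $\tau$ allowed in (3.2).

Now let $\Lambda_k$ consist of the first $k$ terms of an i.i.d. uniform sequence in $B$, and take $v\equiv1$. The weights (3.2) are bounded, since a log-concave function is bounded on bounded intervals. Apply the strong law for U-statistics to these weights multiplied by a countable dense family of continuous test functions. It shows that, a.s., $\pi_n^{\Lambda_k}$ and $\pi_{n+1}^{\Lambda_k}$ converge weakly to $\pi_n$ and $\pi_{n+1}$, as laws of sorted vectors.

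Fix such a realization. The couplings from (i) are supported on the pairs in $[0,T]^n\times[0,T]^{n+1}$ whose first vector is obtained from the second by deleting a coordinate. This set is compact, so any subsequential limit of the couplings proves $\pi_n\preceq\pi_{n+1}$. ∎

*Proof of Proposition 4.3.* It suffices to find a window $B$ and a set $J\subset B$ such that
$$\pi_2(S\cap J\ne\emptyset)<\pi_1(S\cap J\ne\emptyset).$$
All weights below refer to (3.1).

Suppose that $\alpha>3$. Let $B$ consist of three intervals, with left endpoints $T/2-\epsilon$, $T/2$, $T/2+\epsilon$ and lengths $\delta,\delta^2,\delta$. Let $J$ be the middle interval. We let $\delta\to0$ and then $\epsilon\to0$. The factors $f(t_1)$ and $\bar F(T-t_n)$ then tend to positive constants and cancel. In particular, $\pi_1(S\cap J\ne\emptyset)\sim\delta/2$.

For two points, after removing these factors, the weights are as follows.

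- One point in each outer interval: asymptotic to $\delta^2f(2\epsilon)$.
- One point in $J$ and one in an outer interval: asymptotic to $2\delta^3f(\epsilon)$.
- Both points in the same interval: $O(\delta^{\alpha+1})$.

Therefore
$$\frac{\pi_2(S\cap J\ne\emptyset)}{\pi_1(S\cap J\ne\emptyset)}\longrightarrow\lim_{\epsilon\to0}\frac{4f(\epsilon)}{f(2\epsilon)}=2^{3-\alpha}<1.$$

Suppose that $\alpha<1$. For $\delta<T/10$ and an integer $k\ge\delta^{-1/\alpha}$, let
$$J=\bigcup_{i=0}^{k-1}\Big(\frac T5+\frac{iT}{5k}+\Big[0,\frac\delta k\Big]\Big),\qquad J'=\frac{3T}5+[0,\delta],\qquad B=J\cup J'.$$
On $B$, the factors $f(t_1)$ and $\bar F(T-t_n)$ lie between positive constants that do not depend on $\delta$ or $k$. Both $J$ and $J'$ have measure $\delta$, so $\pi_1(S\cap J\ne\emptyset)$ is bounded away from zero.

Pairs contained in $J'$ have weight of order $\delta^{1+\alpha}$. Pairs with one point in each of $J$ and $J'$ have weight $O(\delta^2)$. Pairs contained in $J$ have weight at most a constant times
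$$k\Big(\frac\delta k\Big)^{1+\alpha}+\Big(\frac\delta k\Big)^2\sum_{i\ne j}\Big(\frac{|i-j|}k\Big)^{\alpha-1}=O(\delta^2).$$
Thus $\pi_2(S\cap J\ne\emptyset)=O(\delta^{1-\alpha})$, which tends to zero. ∎

*Proof of Proposition 4.4.* Rescale time so that the rate is $1$, and put $p_k(s)=\mathbb P(A(s)=k)$. Summing over the index of the arrival at $t$ gives
$$t\,r_n(t)=\sum_{k=1}^n\frac{t^{k\alpha}e^{-t}}{\Gamma(k\alpha)}\,\frac{p_{n-k}(T-t)}{p_n(T)}.$$
The series for the incomplete gamma function shows that $p_k(s)\sim e^{-s}s^{k\alpha}/\Gamma(k\alpha+1)$ as $k\to\infty$, uniformly for $s\in(0,T]$. Also,
$$p_k(s)\le\frac{T^{k\alpha}}{\Gamma(k\alpha+1)},\qquad\frac{\Gamma(n\alpha+1)}{\Gamma((n-k)\alpha+1)}\le(n\alpha+1)^{k\alpha}.$$
Fix $y>0$, take $n=\lfloor yT/(\alpha t)\rfloor$, and let $t\downarrow0$. The $k$th term is bounded by $C^k/\Gamma(k\alpha)$ for a constant $C$, so dominated convergence gives
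$$t\,r_n(t)\to H(y):=e^{-y}\sum_{k\ge1}\frac{y^{k\alpha}}{\Gamma(k\alpha)}.$$
If $r_n\le r_{n+1}$ held for all large $n$, then $H$ would be non-decreasing.

At $y=6\alpha/5$, the derivative $H'(y)$ has the sign of
$$-1+\sum_{k\ge2}(5k-6)\,\frac{y^{(k-1)\alpha}\,\Gamma(\alpha)}{\Gamma(k\alpha)}.$$
By Stirling's bounds, the $k$th summand is at most $e^{1/(12\alpha)}(5k-6)\sqrt k\,c_k^\alpha$, where $c_k=(6e/5)^{k-1}k^{-k}$. We have $c_2<0.816$, $c_3<0.4$, and $c_{k+1}/c_k<0.4$ for $k\ge3$. For $\alpha\ge9$, the term $k=2$ is therefore below $0.92$, and the remaining terms total less than $0.01$. Hence $H'(6\alpha/5)<0$. ∎

**Remark 4.1.** Take $w(x)=x^\beta$, $T=4$, $\tau=\delta_4$ and $\Lambda=\{1,2,3\}$. Under the weights (4.1) on all subsets, the covariance between the occupations of sites $1$ and $3$ has the sign of
$$9^\beta-8^\beta+v(2)\,\big(2\cdot6^\beta-4^\beta-8^\beta\big).$$
The strong Rayleigh property would require this expression to be non-negative for every real $v(2)$ [2, Theorem 4.1]. By strict convexity or concavity of $x^\beta$, this forces $\beta\in\{0,1\}$. For $\beta>1$ the expression is negative when $v(2)$ is large.

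Here the displayed expression is $Z_1Z_3-ZZ_{13}$, where $Z$ is the total weight and subscripts denote derivatives in the site weights. The covariance itself is $-v(1)v(3)/Z^2$ times this expression, so the sign above is to be read with that factor: a negative value means that the two sites are positively correlated.

### 4.3. Gibbs Partitions

For $\gamma<1$, give a partition of $\{1,\dots,N\}$ the weight $\prod\Gamma(j-\gamma)$, where the product runs over its block sizes $j$. A *Gibbs fragmentation* is a coupling of the resulting laws on partitions with $1,2,\dots,N$ blocks in which each step splits one block. It exists for $\gamma=-1$ [1] and for $\gamma=0$ [7]. The question for other values is raised in [7, Section 4], where it is noted that existence fails for some $N$ when $-\gamma$ is large.

**Corollary 4.2.** *A Gibbs fragmentation exists for every $N$ if $-2\le\gamma<-1$ or $\gamma=-3$.*

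*Proof.* Take $\Lambda=\{1,\dots,N-1\}$, $\tau=\delta_N$, $v\equiv1$ and $w(j)=\Gamma(j-\gamma)/j!$. Cutting an independent uniform permutation of $\{1,\dots,N\}$ at a set with law $\pi^\Lambda_{n-1}$ gives the required partition with $n$ blocks. So it suffices to apply Proposition 4.2(i). Its proof evaluates $w$ only at distances between sites and boundary points, so admissibility is needed only on the integers.

Put $\beta=-\gamma-1$. The ratios $w(j)/w(j-1)=1+\beta/j$ decrease, so $w$ is log-concave. From these ratios, the mixed difference of $\kappa$ on the square with corners $(i,j)$ and $(i+1,j+1)$ has the sign of
$$\frac{\beta\,ij}{(i+1)(j+1)}-\frac{i+j+1+\beta}{i+j+2}.$$
This is negative for $0<\beta\le1$, which gives (A).

For $\gamma=-3$ we have $w(|j|)=j^2+3|j|+2\cdot\mathbf 1_{\{j\ne0\}}$, a sum of functions of negative type. Moreover $w(i+j)-w(i)-w(j)=2ij-2\ge0$ for $i,j\ge1$. This gives (B). ∎

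## 5. An Application to Transient Workload Comparison

Consider an initially empty queue with a single server working at unit speed. The service times $\nu_1,\nu_2,\dots$ are i.i.d. and independent of the renewal arrivals. Let $Z_n$ be the workload process on $[0,T]$ given $\mathcal A_n(B)$.

Under the SOS property, this queue is a finite population model of the kind studied in [8], but with dependent arrival times. Customer $i$ arrives at $X_i$ whatever the size of the population.

**Proposition 5.1.**

*(i) If the arrivals have the SOS property, then the processes $Z_n$ can be constructed together so that, a.s.,*
$$Z_n(t)\le Z_{n+1}(t)\le Z_n(t)+\nu_{n+1}\qquad\text{for all }n\ge1\text{ and }t\in[0,T].$$

*(ii) For gamma arrivals with shape $\alpha\ge9$ and $B=(0,T)$, there are an integer $n$, a time $t$ and a constant service time for which*
$$\mathbb P(Z_{n+1}(t)>0)<\mathbb P(Z_n(t)>0).$$

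*Proof.* (i) Take $(\nu_i)$ independent of $(X_i)$, and set
$$Z_n(t)=\sup_{0\le s\le t}\Big(\sum_{i=1}^n\nu_i\mathbf 1_{\{s\le X_i\le t\}}-(t-s)\Big).$$
Listed in order of arrival, the first $n$ service times are still i.i.d. and independent of the epochs. Thus $Z_n$ has the correct law, and both inequalities follow from the formula.

(ii) Choose $n$ and $t$ from Proposition 4.4, and let each service take time $\epsilon$. With $k$ customers, the server is busy at $t$ if someone arrives in $(t-\epsilon,t]$. Otherwise it can be busy only if at least two customers arrive in $(t-k\epsilon,t]$. The joint density of the epochs is bounded, so
$$\mathbb P(Z_k(t)>0)=\epsilon\,r_k(t)+o(\epsilon).$$
Apply this with $k=n$ and $k=n+1$, and take $\epsilon$ small. ∎

By part (i), for gamma shapes in $[1,3]$, the probability that the workload exceeds a given level increases with the number of customers. The same holds for the mean of any non-negative increasing functional of the workload path. Part (ii) shows that such monotonicity cannot be assumed for general renewal arrivals.

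### 5.1. Comparison with the Unconditioned Model

In the unconditioned model the natural parameter is the arrival rate. Speeding up time moves every arrival earlier, but it does not make one set of epochs contain the other. The conditioned coupling gives this stronger comparison.

**Proposition 5.2.** *Let $1\le\alpha\le3$ and $0<\theta<\theta'$. The gamma renewal processes with shape $\alpha$ and rates $\theta,\theta'$ can be coupled on $(0,\infty)$ so that every epoch of the first is an epoch of the second.*

*Proof.* Let $f_\theta$ be the inter-arrival density and $u_\theta=\sum_{k\ge1}f_\theta^{*k}$ the renewal density. Let $\Pi_\theta^T$ be the random subset of $(0,T)$ whose density on configurations of $n\ge0$ points is
$$\frac1{u_\theta(T)}\prod_{i=1}^{n+1}f_\theta(t_i-t_{i-1}),\qquad t_{n+1}=T.$$
Given its size, its spacings are $T$ times a Dirichlet$(\alpha,\dots,\alpha)$ vector, whatever the value of $\theta$. Its size equals $n$ with probability proportional to $(\theta T)^{n\alpha}/\Gamma((n+1)\alpha)$, and so is stochastically increasing in $\theta$. Couple the two sizes monotonically, and use an independent sequence from Corollary 4.1, scaled by $T$. This gives $\Pi_\theta^T\subset\Pi_{\theta'}^T$.

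The first $k$ points of $\Pi_\theta^T$ have sub-probability density
$$\frac{u_\theta(T-t_k)}{u_\theta(T)}\prod_{i=1}^kf_\theta(t_i-t_{i-1}).$$
The density $f_\theta$ is directly Riemann integrable, so the renewal density theorem [5, Chapter XI] gives $u_\theta(T)\to\theta/\alpha$ as $T\to\infty$. By Scheffé's lemma, for each $k$ these points converge in total variation to the first $k$ renewal epochs.

Hence $\Pi_\theta^T$ converges in law to the renewal process, in the vague topology on counting measures, and likewise for $\theta'$. The coupled pairs are therefore tight. The order between counting measures is closed in this topology, so any subsequential limit is the required coupling. ∎

Give each common epoch the same service time in the two queues. It follows that, for $1\le\alpha\le3$, the entire workload path of the Gamma$/GI/1$ queue is stochastically increasing in the arrival rate.
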